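# Blind Constant Modulus Equalization Between CMA and Convex Optimization: A Rank–Sample Tradeoff

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convex formulations of blind constant modulus (CM) equalization have been observed to need far fewer samples than gradient descent on the CM cost. We study this gap through a bank of $r$ equalizers whose total output power is driven to a constant. If the combined response has $n$ taps, $r=1$ gives the CM cost and $r=n$ gives a convex problem in factored form. For independent QPSK symbols and a noise-free channel that admits zero forcing at every delay, we prove that $n^3/r$ samples, times a power of $\log n$, remove all spurious local minima with high probability. This holds for baud spaced equalizers with a cyclic prefix and for fractionally spaced equalizers. In the cyclic prefix case we prove a converse, for $r=1$ and for any $r\to\infty$: with between $n^{2+\gamma}$ and $n^3/r$ samples, where $\gamma>0$ is fixed, a spurious local minimum exists with high probability. For these ranks, up to $n^{1-\gamma}$, the threshold is therefore $n^3/r$ apart from logarithms.**

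***Index Terms*—Blind equalization, constant modulus, local minima, overparameterization, sample complexity.**

## I. Introduction

The constant modulus algorithm (CMA) [2] equalizes a channel without training by descending a quartic cost. When noise is absent and every combined response is attainable, the *expected* cost has no spurious local minima [3]. A receiver, however, has only a sample average. Maričić, Luo, and Davidson [1] replaced the minimization of that average by a semidefinite program (SDP). Their simulations needed far fewer samples than CMA, which they attributed to the absence of local minima. Since the SDP is large, they suggested first-order methods as future work.

Two questions follow. How many samples does convexity save? How much of the saving remains if the problem is lifted only part of the way?

We answer both for the sample size $N$ at which spurious local minima disappear, with QPSK symbols and no noise. We use a bank of $r$ equalizers with one shared modulus. This is a Burer–Monteiro factorization [4] of the lifted CM equations that underlie the analytical CMA [5] and its convex variants [6]. For a combined response of $n$ taps, $N\approx n^3/r$ suffices at every rank. With a cyclic prefix, this is sharp up to logarithms for $r=1$ and for growing $r\le n^{1-\gamma}$. In that model the CM cost needs about $n^3$ samples, whereas about $n^2$ suffice for the SDP of [1].

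The closest earlier work is as follows. Feres and Ding [7] studied finite-sample convergence of CMA through its analogy with Wirtinger flow. Li and Bresler [8] excluded spurious optima for a kurtosis cost with sparse inputs, using on the order of $n^9\log n$ circular blocks. Zhang [9] and McRae [10] showed that extra rank improves the landscape in matrix sensing and phase retrieval, where the savings in samples are constant or logarithmic. Those results recover a unique matrix, and [10] excludes spiky solutions under unit-modulus measurements, which is the case at hand. A gap between local methods and relaxations is known for tensor principal component analysis [11]. We know of no earlier tradeoff between rank and sample size for blind equalization.

Section II states the main theorem. Section III proves sufficiency, Section IV proves the converse for growing $r$, and Section V treats fractional spacing. Section VI concludes. Appendix A contains a concentration bound, and Appendix B the converse for $r=1$.

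We write $\|X\|$, $\|X\|_F$, $\|X\|_*$ for the spectral, Frobenius, and nuclear norms, and $X\bullet Y=\operatorname{tr}X^HY$. The matrix $X_{\rm off}$ is $X$ with its diagonal set to zero. Constants $C$ may change from line to line. The following standard facts are used.

- *Bonami's inequality* [12]. A polynomial of degree $D$ in independent QPSK symbols satisfies $\|f\|_{L^p}\le p^{D/2}\|f\|_{L^2}$ for $p\ge2$.
- *Hanson–Wright inequality* [13]. For a vector $a$ of such symbols, $|a^HBa-Ea^HBa|\le C(\sqrt u\|B\|_F+u\|B\|)$ except with probability $Ce^{-u}$.
- *Bernstein's inequality* [14]. A sum of independent centered $m\times m$ matrices, with norms at most $K$ and total matrix variance $v$, has norm at most $C(\sqrt{vu}+Ku)$ except with probability $2me^{-u}$. The scalar version holds for martingales, with $v$ bounding the conditional variances summed [15].

## II. Blind CM Equalization With a Bank of Filters

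Independent uniform QPSK symbols of unit modulus are sent in $M$ blocks $a_b$ of length $n\ge2$, each with a cyclic prefix. After the prefix is removed, an $n$-tap circular equalizer sees
$$x_{b,t}=Hs_{b,t},\qquad s_{b,t}=(a_b(t-j))_{j\in\mathbb Z_n},\qquad t\in\mathbb Z_n .$$
The channel matrix $H$ is circulant, and we assume only that it is invertible. We also index these $N=Mn$ vectors by $k$.

A bank $w_1,\dots,w_r$ has combined responses $V=H^H[w_1,\dots,w_r]$. Its cost is
$$f_r(V)=\frac1N\sum_k\Big(\sum_{i=1}^r|w_i^Hx_k|^2-1\Big)^2=F(VV^H),\qquad F(W)=\frac1N\sum_k(s_k^HWs_k-1)^2 .$$
Thus $f_1$ is the CM cost, and minimizing $f_n$ amounts to minimizing the convex function $F$ over $W\succeq0$. Every diagonal $W$ of unit trace has zero cost. A *second-order critical point* is a point with zero gradient and positive semidefinite Hessian. Every local minimizer is one.

*Theorem II.1:* In this model the following hold.

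(a) There is an absolute constant $C$ such that, if $1\le r\le n$ and $N\ge C(n^3/r)\log^C(2n)$, then with probability at least $1-1/N$ every second-order critical point of $f_r$ has $VV^H$ diagonal with unit trace.

(b) Fix $\gamma>0$ and let $n\to\infty$, with either $r=1$ or $r\to\infty$. If $n^{2+\gamma}\le N\le n^3/r$, then with probability tending to one $f_r$ has a local minimizer with
$$f_r(V)=\frac{1+o(1)}{r+1},\qquad \max_j\,(VV^H)_{jj}=O(1/n)\operatorname{tr}VV^H .$$

At the minimizer in (b), no delay carries more than a fraction $O(1/n)$ of the energy. Part (a) is also sharp up to logarithms at $r=n$. If $N<n^2-n$, some nonzero Hermitian $X$ with zero diagonal has $s_k^HXs_k=0$ for all $k$. Then $I/n+tX$ is a nondiagonal global minimizer for small $t\neq0$.

We will need the frequency domain. Let $Z_b$ be the unitary DFT of $s_{b,0}$, and let $\hat X$ be $X$ in the Fourier basis. Put
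$$\hat X^{(d)}=(\hat X_{\omega,\omega+d})_\omega,\qquad z_{b,d}=\big(\overline{Z_b(\omega)}Z_b(\omega+d)\big)_\omega .$$
Parseval's identity gives, for Hermitian $X$,
$$\frac1n\sum_t(s_{b,t}^HXs_{b,t})^2=\sum_d|z_{b,d}^T\hat X^{(d)}|^2. \tag{2.1}$$

## III. Absence of Spurious Minima: Baud Spaced Equalizers

### A. A Deterministic Criterion

Let $m(X)$ and $Q(X)$ be the mean and the variance of the $N$ numbers $s_k^HXs_k$. Call arbitrary vectors $s_k\in\mathbb C^n$ *$(r,\delta,\sigma)$-regular* if $\|N^{-1}\sum_ks_ks_k^H-I\|\le\delta$ and
$$\big|\sqrt{Q(X)}-\|X_{\rm off}\|_F\big|\le\delta\big(\|X_{\rm off}\|_F+\sigma\|X\|_F\big)$$
for all Hermitian $X$ of rank at most $2r$. The noise-free case corresponds to $\sigma=0$.

*Theorem III.1:* If the $s_k$ are $(r,\delta,\sigma)$-regular with $r\le n$ and $\delta\le r/(40n)$, every second-order critical point satisfies $f_r(V)\le16\sigma^2$ and $\|(VV^H)_{\rm off}\|_F\le5\sigma$.

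*Proof:* Put $W=VV^H$, $\mu=1-m(W)$, and $\Gamma=N^{-1}\sum_k(s_k^HWs_k-1)s_ks_k^H$. Then
$$F(W+X)=F(W)+2\Gamma\bullet X+Q(X)+m(X)^2. \tag{3.1}$$
Stationarity means $\Gamma V=0$. Hence $Q(W)=\mu\,m(W)$ and $F(W)=\mu$. It follows that $0\le m(W)\le1$ and $\operatorname{tr}W\le2$.

For a direction $\Delta$, let $X=\Delta V^H+V\Delta^H$. The Hessian condition is $Q(X)+m(X)^2+2\Gamma\bullet\Delta\Delta^H\ge0$. Apply it to $\Delta-\frac12m(X)V$. The last term does not change. Since $\Gamma\bullet X=\Gamma\bullet W=0$, the first two terms become $Q(X)-\mu\,m(X)^2$. Therefore
$$Q(X)+2\Gamma\bullet\Delta\Delta^H\ge0. \tag{3.2}$$

Suppose that $\mu>16\sigma^2$. With $e_j$ the $j$th coordinate vector,
$$\Gamma_{jj}\le\sqrt{Q(W)Q(e_je_j^H)}-(1-\delta)\mu\le-(1-2\delta)\mu .$$
If $Vz=0$ for some $z\ne0$, then $\Delta=e_jz^H$ violates (3.2). So the orthogonal projector $P$ onto the range of $V$ has rank $r$. Its diagonal entries $p_j$ sum to $r$.

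Fix $j$ with $p=p_j>0$. Let $y=Pe_j$, $\tau=1/(1+p)$, and $x=e_j-\tau y$. Take $\Delta=x(V^+y)^H$, where $+$ denotes the pseudoinverse. Then $X=xy^H+yx^H$ and $\Delta\Delta^H=(W^+)_{jj}xx^H$. Since $\Gamma y=0$, (3.2) gives
$$2(1-2\delta)\mu\,(W^+)_{jj}\le Q(X). \tag{3.3}$$
Write $y=pe_j+v$, so that $v_j=0$ and $\|v\|^2=p(1-p)$. Up to a diagonal matrix, $X$ equals $(1-2\tau p)(e_jv^H+ve_j^H)-2\tau vv^H$. Hence
$$\|X_{\rm off}\|_F^2\le2(1-2\tau p)^2\|v\|^2+4\tau^2\|v\|^4=\frac{2p(1-p)^2}{1+p}=:\beta^2 .$$
Also $\|X\|_F\le2\sqrt p$, so $\sqrt{Q(X)}\le(1+\delta)\beta+2\delta\sigma\sqrt p$. As $(W^+)_{jj}\ge p/2$, (3.3) gives $(1-2\delta)\mu\le(2(1-p)+\sigma)^2$. This forces $1-p>\sigma$, and so $\sqrt{Q(X)}\le(1+3\delta)\beta$.

Let $\mu'=\mu(1-2\delta)/(1+3\delta)^2$, and define $\theta_j$ by $W_{jj}=\mu'\theta_jp_j/(1-p_j)$. The Cauchy–Schwarz inequality gives $p_j^2\le W_{jj}(W^+)_{jj}$ and $W_{jj}^2\le p_j(W^2)_{jj}$. With (3.3), these yield
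$$\theta_j\ge\frac{1+p_j}{1-p_j},\qquad \sum_{i\ne j}|W_{ij}|^2\ge\mu'\theta_jW_{jj}. \tag{3.4}$$
On the other hand, regularity gives $(1-\delta)\|W_{\rm off}\|_F\le(1+2\delta)\sqrt{\mu\operatorname{tr}W}$. Summing (3.4) over the indices with $p_j>0$, we obtain
$$\sum_jp_j\,\frac{\theta_j}{1-p_j}\,(\theta_j-1-\eta)\le0,\qquad 1+\eta=\frac{(1+2\delta)^2(1+3\delta)^2}{(1-\delta)^2(1-2\delta)}\le1+17\delta .$$
Here $1\le\theta_j/(1-p_j)\le\theta_j^2$ and $\theta_j-1\ge2p_j$. Whether or not $\theta_j\ge1+\eta$, the $j$th term is thus at least $p_j(2p_j-\eta(1+\eta)^2)$. Consequently
$$2r^2/n\le2\sum_jp_j^2\le\eta(1+\eta)^2r\le35\delta r,$$
which is impossible. So $\mu\le16\sigma^2$. The bound on $W_{\rm off}$ follows from regularity and $Q(W)\le\mu$. Q.E.D.

### B. Sample Size

*Proposition III.1:* With probability at least $1-1/N$, the QPSK vectors $s_k$ are $(r,\delta,0)$-regular with
$$\delta=C(\log N)^C\big(\sqrt{rn/N}+n^2/N\big).$$

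The proof is in Appendix A. Under the hypothesis of Theorem II.1(a), with a large enough constant, we get $\delta\le r/(80n)$. Theorem III.1 then proves part (a). The tradeoff arises because the tolerated error grows like $r$, while the first sampling term grows only like $\sqrt r$.

Theorem III.1 also covers weak noise. Fix data that are $(r,r/(80n),0)$-regular, and add a fixed noise realization scaled by a small $\sigma_v$. Since $\sqrt Q$ is a seminorm of the output sequence, the vectors $H^{-1}x_k$ are $(r,r/(40n),O(\sigma_v))$-regular. Every second-order critical point then has cost $O(\sigma_v^2)$. The constants here depend on the channel and the realization.

### C. Post-Processing

Assume the noise-free data are $(r,r/(80n),0)$-regular. If $VV^H$ is diagonal of rank $k$, the bank outputs are an injective linear image of $k$ coordinates of the symbol vector. These coordinates inherit regularity with $\delta\le1/80$. Feed the outputs to a new bank of $\lceil k/2\rceil$ combiners. Theorem III.1 applies again, with $k$ in place of $n$. After at most $\lceil\log_2r\rceil$ such rounds, each ending at any second-order critical point, one delay remains. This is an exact zero-forcing equalizer.

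The same procedure applies to the SDP of [1]. An optimal dual solution is a normalized linear functional $\tilde E$ on quartics in the combined response $v$. It is nonnegative on squares and has $\tilde Ef_1=0$. Its moment matrix $W=\tilde Evv^H\succeq0$ satisfies $F(W)\le\tilde Ef_1=0$ by Cauchy–Schwarz. By the case $r=n$, a zero-forcing equalizer is obtained from $Cn^2\log^C(2n)$ samples.

## IV. Local Minima Below the Threshold

We now prove Theorem II.1(b) for $r\to\infty$, so that $n^{1+\gamma}\le M\le n^2/r$. Put $\ell=\log(n/r)\ge\gamma\log n$ and $\epsilon=\sqrt{r\ell/M}$. For large $n$,
$$\epsilon\le n^{-\gamma/2},\qquad r/n=o(\epsilon),\qquad \sqrt{(r+\log n)/M}=o(\epsilon).$$

### A. Banks of Pure Tones

The local minimum will pass a set $S$ of $r$ frequencies and reject the others.

Let $\xi_b$ have entries $|Z_b(\nu)|^2-1$ for $\nu\in\mathbb Z_n$, and one extra entry, indexed by $\star$, equal to $1$. Let $\mathbf 1$ and $\mathbf 1_S$ be the indicators of $\mathbb Z_n$ and $S$, and let $J_S=\operatorname{diag}(\mathbf 1_S)$. Then $\mathbf 1^T\xi_b=0$ and $\Sigma=E\xi_b\xi_b^T=I-\mathbf 1\mathbf 1^T/n$. Define
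$$G_b=\frac1M\sum_{b'\le b}(\xi_{b'}\xi_{b'}^T-\Sigma),\qquad y^S(G)=G(I+J_SG)^{-1}\mathbf 1_S .$$
Let $\bar\xi_\nu$ be the sample mean at frequency $\nu$. By Hoeffding's and Bernstein's inequalities, with probability tending to one,
$$\max_b\|\xi_b\|_\infty\le\log^2n,\qquad \max_b\|G_b\|\le n^{-\gamma/4},\qquad \max_\nu|\bar\xi_\nu|\le C\sqrt{\log n/M}. \tag{4.1}$$

*Proposition IV.1:* With probability tending to one there is a set $S$ of $r$ frequencies such that $y=y^S(G_M)$ satisfies
$$\|y\|_\infty=O(\epsilon),\qquad \min_{\nu\in\mathbb Z_n\setminus S}y_\nu-\max_{\omega\in S}y_\omega\ge(0.08-o(1))\epsilon, \tag{4.2}$$
and such that, for all $d\ne0$ and all $c$ supported on $S\cup(S-d)$,
$$\frac1M\sum_b|z_{b,d}^Tc|^2\ge(1-0.05\epsilon)\|c\|^2. \tag{4.3}$$

*Proof of Theorem II.1(b) for $r\to\infty$:* Let $\hat W=\operatorname{diag}(p)$ with $p$ supported on $S$. Then $s_{b,t}^HWs_{b,t}$ does not depend on $t$, so $\hat\Gamma$ is diagonal. Its entries are
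$$\Gamma_\nu=p_\nu+(G_Mp)_\nu-\lambda-\lambda'\bar\xi_\nu,\qquad \lambda'=1-\mathbf 1^Tp,\quad \lambda=\lambda'-\bar\xi^Tp+\mathbf 1^Tp/n .$$
Let $R$ be the inverse of the $S\times S$ block of $I+G_M$. The entries $\Gamma_\omega$ vanish on $S$ if $p=\lambda R(\mathbf 1_S+\beta\bar\xi_S)$ and $\lambda'=\beta\lambda$.

We have $\bar\xi_S^TR\mathbf 1_S=y_\star=o(1)$ and $\|\bar\xi_S\|=O(\epsilon)$. The equation defining $\lambda$ is therefore solved by some $\beta=1+o(1)$. The equation defining $\lambda'$ then gives $\lambda=(1+o(1))/r$. By (4.1),
$$p_\omega=\lambda(1-y_\omega+o(\epsilon))\quad(\omega\in S),\qquad \Gamma_\nu=-\lambda(1-y_\nu+o(\epsilon))\quad(\nu\notin S).$$
Thus $p_\omega>0$, and (4.2) gives $\Gamma_\nu/p_\omega\ge-(1-0.07\epsilon)$.

Put $D=\operatorname{diag}(p_S)$. In the Fourier basis, each nearby positive semidefinite matrix of rank $r$ has the form
$$\begin{pmatrix}D+A&B^H\\ B&B(D+A)^{-1}B^H\end{pmatrix}.$$
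By (3.1), the change in $F$ has no linear term in $(A,B)$. To bound its quadratic term, use (2.1), with (4.3) for $d\ne0$ and (4.1) for $d=0$. That term is at least
$$\tfrac12\|A\|_F^2+2(1-0.05\epsilon)\|B\|_F^2-2(1-0.07\epsilon)\|B\|_F^2,$$
which is positive definite. So any $n\times r$ factor $V$ of $W$ is a local minimizer. Its cost is $1-m(W)=\lambda'-\bar\xi^Tp=(1+o(1))/r$. Since $W$ is circulant, all $W_{jj}$ are equal. Q.E.D.

### B. Selecting the Tones

The gap in (4.2) must hold at every frequency. We obtain it by reweighting the sets $S$ as the blocks arrive. The idea draws on planting [16] and stochastic localization [17]. Our construction adds feedback for individual frequencies while leaving the law of the data exactly unchanged.

*Lemma IV.1:* Consider a product of at most four forms $z_{b,d}^Tc$ or their conjugates, where each $c$ has norm at most one and zero sum. Its expectation changes by $O(1/n)$ if the $Z_b(\nu)$ are replaced by independent standard complex Gaussians.

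*Proof:* Each form equals $s_{b,0}^HBs_{b,0}$, where $B$ has zero diagonal and rows and columns of norm at most $n^{-1/2}$. Replace the symbols by Gaussians one at a time. Moments up to order three agree. The terms of order four in the replaced symbol have expectation $O(n^{-2})$. Q.E.D.

For QPSK, the entries of $z_{b,d}$ sum to $n$ if $d=0$ and to zero otherwise. The zero-sum condition can therefore be met by centering $c$.

*Proof of Proposition IV.1:* Write $u_S=\mathbf 1_S/\sqrt r$ and $\theta=\theta(S,S')=|S\cap S'|/r$. Let $\mathcal V=\{v\in\mathbb R^{n+1}:\mathbf 1^Tv=0\}$. Norms and inner products of functions of one block are those of $L^2$.

**Step 1: Increments.** Suppose that $\|G\|\le n^{-\gamma/4}$ and that a new block adds $\Xi/M$ to $G$, where $\Xi=\xi\xi^T-\Sigma$. Put $R=(I+J_SG)^{-1}J_S$. By the resolvent identity, $M$ times the increment of $y^S$ is
$$(I+GJ_S)^{-1}\,\Xi\sum_{j\ge0}(-R\,\Xi/M)^jR\mathbf 1_S .$$
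Under (4.1), $\|R\,\Xi\|/M\le n^{-\gamma/2}$. We may thus cut the series at an order depending only on $\gamma$, with error at most $n^{-10}$. Call the resulting polynomial $\Phi^S$.

For a unit vector $v$, the $j$th term of $v^T\Phi^S$ has norm $O(\sqrt r(r/M)^j)$. Indeed, after $\Xi$ is expanded, each nonconstant product has two linear forms in $\xi$, of sizes $O(1)$ and $O(\sqrt r)$, and at most $j$ quadratic forms bounded by $C\|\xi_S\|^2$. Since $r/M\le\epsilon^2$ and $E\Xi=0$,
$$\|E\Phi^S\|=O(\epsilon^2\sqrt r),\qquad \|v^T(\Phi^S-\Xi\mathbf 1_S)\|=o(\sqrt r).$$

For $v\in\mathcal V$, put $\phi_S(v)=r^{-1/2}v^T(\Phi^S-E\Phi^S)$. Lemma IV.1 reduces the covariances of these functions to the case where the $|Z(\nu)|^2$ are independent exponentials. There the third and fourth cumulants contribute $O(r^{-1/2})$. Centering $u_S$ moves it by $\sqrt{r/n}$. Hence, uniformly,
$$\langle\phi_S(v),\phi_{S'}(v')\rangle=\theta\,v^Tv'+(v^Tu_{S'})(v'^Tu_S)+o(1)\|v\|\|v'\|. \tag{4.4}$$
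Let $\Pi_S$ be the orthogonal projector onto $\phi_S(\mathcal V)$.

**Step 2: Weights.** Start from the uniform distribution $\pi_0$ on sets of size $r$. Given the past, we will choose functions $\chi_S$ of the next block with
$$E\chi_S=0,\qquad \sup|\chi_S|=o(1),\qquad \sum_S\pi_{b-1}(S)\chi_S=0. \tag{4.5}$$
Set $\pi_b(S)=\pi_{b-1}(S)(1+\chi_S(a_b))$, and at the end draw $S$ from $\pi_M$. The data keep their original law. Conditionally on $S$ and the past, the next block has density $1+\chi_S$ relative to that law.

Fix a small absolute constant $\vartheta>0$. We *stop*, and set all later $\chi_S$ to zero, once $\|G_b\|>n^{-\gamma/4}$ or the mean of $\theta^2$ under $\pi_b\otimes\pi_b$ exceeds $\vartheta^2$.

Before stopping, let $m^S(b)$ be the sum, over the first $b$ blocks, of
$$\big(\Phi^S-E[(1+\chi_S)\Phi^S]\big)/(M\epsilon).$$
Conditionally on $S$, this is a martingale. Permanently *flag* a frequency $\omega\in S$ once $m^S_\omega\ge0.05$, and a frequency $\nu\notin S$ once $m^S_\nu\le-1.45$. Let $g^S$ equal $1$ at flagged frequencies in $S$, $-1$ at the other flagged frequencies, and $0$ elsewhere. If more than $r/\log n$ frequencies are flagged, set $g^S=0$ instead.

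Let $K=100/\gamma$. By (4.4), there is a unique $\psi_S\in\phi_S(\mathcal V)$ with
$$v^TE[(1+\psi_S)\Phi^S]=-\epsilon\,v^T(1.6\,\mathbf 1_S+Kg^S)\qquad(v\in\mathcal V). \tag{4.6}$$
Moreover $\psi_S=-\epsilon\phi_S(v_S)$ with $\|v_S-0.8u_S\|=o(1)$. It follows that
$$\langle\psi_S,\psi_{S'}\rangle=(1.28\theta^2+o(1))\epsilon^2,\qquad \|\Pi_{S'}\psi_S\|\le(1.6\theta+o(1))\epsilon. \tag{4.7}$$

Write $\pi=\pi_{b-1}$, $\bar\psi=\sum\pi(S)\psi_S$, and $\bar\Pi=\sum\pi(S)\Pi_S$. For arbitrary $v_S\in\mathcal V$, let $D=\sum\pi(S)v_Su_S^T$. The main terms in (4.4) contribute
$$\|D\|_F^2+\operatorname{tr}D^2\le2\|D\|_F^2\le2\vartheta\sum\pi(S)\|v_S\|^2$$
to $\|\sum\pi(S)\phi_S(v_S)\|^2$. By duality, $\|\bar\Pi\|\le2\vartheta+o(1)$. We can therefore define
$$\zeta=(I-\bar\Pi)^{-1}\bar\psi,\qquad \chi_S=\psi_S-(I-\Pi_S)\zeta .$$
These functions average to zero under $\pi$, and (4.6) still holds with $\chi_S$ in place of $\psi_S$.

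By (4.7), $\|\zeta\|\le2\vartheta\epsilon$, $\|\zeta-\bar\psi\|\le6\vartheta^2\epsilon$, and $\langle\psi_S,\bar\psi\rangle\ge-o(\epsilon^2)$. Expanding the inner product gives, with $C$ absolute,
$$\langle\chi_S,\chi_{S'}\rangle\le\epsilon^2(1.28\theta^2+C\vartheta\theta+C\vartheta^2). \tag{4.8}$$

Finally, clip each $\chi_S$ at $\pm\sqrt\epsilon$, subtract its mean, and subtract the $\pi$-average of the results. This enforces (4.5). By Bonami's inequality the change in $L^2$ is smaller than every power of $1/n$, so it affects none of the estimates.

**Step 3: Stopping is unlikely.** Put $L_S=\pi_M(S)/\pi_0(S)$ and $h=M\epsilon^2=r\ell$. For small $\vartheta$, (4.8) gives $\|\chi_S\|^2\le1.3\epsilon^2$. A Taylor expansion with $s=0.01$ yields $EL_S^{1+s}\le\exp((0.65+o(1))s(1+s)h)$. Hence
$$E\big[L_S\,;\,L_S>e^{0.66h}\big]=o(1).$$
For $\theta\ge\vartheta/2$, (4.8) and $EL_{S'}=1$ give
$$E\big[L_SL_{S'}\,;\,L_S\le e^{0.66h}\big]\le\exp\big(h\min\{0.66,\ 1.28\theta^2+3C\vartheta\theta\}\big)\le e^{0.95\theta h}.$$
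The last step follows by treating $\theta\le0.7$ and $\theta>0.7$ separately.

Under $\pi_0\otimes\pi_0$, overlap $\theta$ has probability at most $\binom r{\theta r}e^{-\theta h}$. The expected mass that $\pi_M\otimes\pi_M$ gives to $\{\theta\ge\vartheta/2\}$ is thus at most $o(1)+2^re^{-\vartheta h/40}=o(1)$. Stopping because of overlaps would make this mass at least $\vartheta^2/2$. Together with (4.1), this shows that stopping has probability $o(1)$.

**Step 4: The gap.** Condition on $S$. The increments of $m^S_\nu$ have conditional variance at most $(1+o(1))/(M\ell)$. By Bonami's inequality they can be truncated at $M^{-1/3}$ with negligible error. For constants $A,B>0$ and any stopping time $b_0$, the exponential supermartingale gives
$$P\Big\{\exists b\ge b_0:\ \pm\big(m^S_\nu(b)-m^S_\nu(b_0)\big)\ge A+B\tfrac{b-b_0}M\Big\}\le e^{-(2-o(1))AB\ell}+n^{-10}. \tag{4.9}$$

Take $b_0=0$, with $A$ and $B$ equal to half the flagging level. The expected number of flags is at most $ne^{-1.05\ell}+re^{-0.001\ell}=o(r/\log n)$. So the limit on flags is exceeded with probability $o(1)$.

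Next take $b_0$ to be a flagging time, $A=0.01$, and $B=K$. The bound is $n^{-2+o(1)}$. Thus, once the drift $Kg^S$ acts on a flagged coordinate, that coordinate loses at most a further $0.01$. The choice $A=B=K$ bounds every coordinate of $m^S$ by $2K$.

Equation (4.6) fixes the drift up to a multiple of $\mathbf 1$. That multiple is $O(\epsilon\sqrt{r/n})$, because the actual and the prescribed drift both have norm $O(\epsilon\sqrt r)$. Summing the increments from $y^S(0)=0$, we get $\|y\|_\infty=O(\epsilon)$ and
$$y_\omega\le-(1.54-o(1))\epsilon\quad(\omega\in S),\qquad y_\nu\ge-(1.46+o(1))\epsilon\quad(\nu\in\mathbb Z_n\setminus S).$$
This proves (4.2).

**Step 5: Curvature.** Fix $d\ne0$ and a unit vector $c$ on $S\cup(S-d)$. Put $Y_b=|z_{b,d}^Tc|^2$. Under the original law, $EY_b=1-|\sum_ic_i|^2/n=1-o(\epsilon)$.

Up to $(2\vartheta+o(1))\epsilon$ in $L^2$, $\chi_S$ is the centered version of $-0.8\epsilon(u_S^T\xi)^2$. The covariance of $(u_S^T\xi)^2$ with $Y_b$ is $o(1)$ by Lemma IV.1. Indeed, for Gaussians, averaging over phases replaces $Y_b$ by $\sum_i|c_i|^2|Z(i)Z(i+d)|^2$, and each $|Z(i)Z(i+d)|^2$ has covariance $O(1/r)$ with $(u_S^T\xi)^2$. The conditional mean of $Y_b$, given $S$ and the past, is therefore $1+O(\vartheta\epsilon)$.

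Take a $1/4$-net of vectors $c$ for each $d$, with $e^{O(r+\log n)}$ points in total. By the martingale Bernstein inequality, the average of $\min(Y_b,\log^4n)$ is $1+O(\vartheta\epsilon)$ at all these points. Each $Y_b$ exceeds $\log^4n$ with conditional probability at most $e^{-\log^2n/C}$. A union bound shows that no net point has more than $r$ such blocks.

The data have their original law, so Lemma A.1 below applies. It shows that these blocks add at most $Cr(\log n)^C/M=o(\epsilon)$ to the average. Passing from the net to the sphere at most doubles the error. For small $\vartheta$ this gives (4.3). Q.E.D.

## V. Fractionally Spaced Equalizers

Now let the symbols form one stream with no prefix. A fractionally spaced equalizer sees $x_k=Hs_k$ for $k=1,\dots,N$, where $s_k=(a_k,\dots,a_{k-n+1})^T$. Assume that $H$ has full column rank, which is the usual length-and-zero condition [3].

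*Theorem V.1:* Theorem II.1(a) and the conclusions of Section III-C hold in this model.

*Proof:* The map from equalizers to combined responses is linear and onto, so it preserves second-order critical points. It remains to verify Proposition III.1.

Cut the time axis into segments of length $n$. The vectors $s_k$ of one segment are the first $n$ coordinates of certain cyclic shifts of a block of $2n$ symbols. The blocks of the even segments are disjoint, and so are those of the odd segments. Apply Proposition A.1 to each family with $m=2n$, padding $X$ with zeros, and add the two bounds. The deduction of regularity in Appendix A is unchanged. Q.E.D.

## VI. Conclusion

For noise-free QPSK, lifting the CM cost to rank $r$ removes all spurious minima with about $n^3/r$ samples. With a cyclic prefix this order is exact, up to logarithms, for $r=1$ and for growing $r\le n^{1-\gamma}$. In that model, convexity saves a factor of about $n$ in samples, and a bank of $r$ filters saves a factor of about $r$.

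The converse shows that bad minima exist. It does not measure their basins of attraction. We have not proved it for fixed $r\ge2$ or for the model of Section V, and we give no bound on the number of iterations.

## Appendix A

This appendix proves Proposition III.1. Here $A\lesssim B$ means $A\le C(\log N)^CB$. Each probabilistic estimate fails with probability at most $N^{-K}$, where $K$ is any prescribed constant.

Consider $M\le N$ independent QPSK blocks of length $m\le2N$, their cyclic shifts $s_{b,t}\in\mathbb C^m$, and fixed sets $\mathcal T_b\subseteq\mathbb Z_m$. Write $\sum'$ for $m^{-1}\sum_b\sum_{t\in\mathcal T_b}$. For $\rho\ge1$, let $\mathcal K$ be the set of Hermitian $X$ with zero diagonal, $\|X\|_F\le1$, and $\|X\|_*\le\rho$.

*Proposition A.1:* We have $\|\sum'(ss^H-I)\|\lesssim\sqrt M$ and
$$\sup_{X\in\mathcal K}\Big|{\sum}'\big((s^HXs)^2-\|X\|_F^2\big)\Big|\lesssim\rho\sqrt M+m .$$

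To deduce Proposition III.1, let $X$ have rank at most $k=2r$. Split its diagonal as $D_1+D_2$, where $D_1$ holds the $k$ entries of largest modulus. The Eckart–Young theorem gives $\|D_2\|_F\le\|X_{\rm off}\|_F$. The principal submatrix of $X$ carrying $D_2$ has rank at most $k$, so $\|D_2\|_*\le\sqrt{2k}\|X_{\rm off}\|_F$. Also $\|X-D_1\|_*\le2\sqrt k\|X_{\rm off}\|_F$. Hence $\|X_{\rm off}\|_*\le6\sqrt r\|X_{\rm off}\|_F$.

Since the symbols have unit modulus, $Q(X)=Q(X_{\rm off})$. Apply Proposition A.1 with $\rho=6\sqrt r$ and multiply by $m/N$. The first bound shows that the squared mean in $Q$ is $\lesssim(rn/N)\|X_{\rm off}\|_F^2$. Regularity follows.

To prove Proposition A.1, we separate large and small summands in the manner of [18] and chain in two norms. Call a vector *flat of size $k$* if it has $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Sorting and summing by parts writes any unit vector as a combination of flat vectors within its support, with coefficients of total modulus $\lesssim1$. It therefore suffices to bound multilinear forms on flat vectors.

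*Lemma A.1:* Let $\tilde z_{b,d}=z_{b,d}-Ez_{b,d}$. Simultaneously for all $d$, all $k\le m$, all $k$-sparse $c$, and all sets $I$ of at most $k$ blocks,
$$\sum_{b\in I}|\tilde z_{b,d}^Tc|^2\lesssim k\|c\|^2 .$$
The same holds if a fixed set of symbols is replaced by zeros.

*Proof:* Let $w$ and $c$ be flat, of sizes $k_1,k_2\le k$. Then $\sum_bw_b\tilde z_{b,d}^Tc$ is a centered quadratic form in the symbols. Its matrix has Frobenius norm at most $1$ and spectral norm at most $(k_1k_2)^{-1/2}$. Use the Hanson–Wright inequality with $u=C\max(k_1,k_2)\log N$ and a union bound. All these forms are $\lesssim\sqrt k$. Q.E.D.

Define
$$\|X\|_{(1)}=\max_d\|\hat X^{(d)}\|,\qquad \|X\|_{(2)}=\max_{\|x\|=\|y\|=\|z\|=1}\Big|\sum_{\omega,\nu}\hat X_{\omega\nu}x_\omega y_\nu z_{\nu-\omega}\Big| .$$
Both are at most $\|X\|_F$.

*Lemma A.2:* For $1\le u\le2m^2$ there is a set $\mathcal N_u\subseteq\mathcal K$ with $\log|\mathcal N_u|\lesssim u$ such that each $X\in\mathcal K$ has an approximation $X'\in\mathcal N_u$ with
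$$\|X-X'\|_{(1)}\lesssim\rho/\sqrt u,\qquad \|X-X'\|_{(2)}\lesssim1/\sqrt u .$$

*Proof:* It suffices to cover $\mathcal K$ in each norm and intersect the covers.

For the second norm, let $G$ be a standard complex Gaussian matrix. If $x,y,z$ are flat with largest size $k$, the trilinear form of $G$ has variance at most $1/k$. There are $m^{O(k)}$ such triples, so $E\|G\|_{(2)}\lesssim1$. The dual Sudakov inequality [19] states that the Euclidean unit ball is covered by $\exp(C(E\|G\|_{(2)})^2/t^2)$ balls of radius $t$ in this norm. Take $t=u^{-1/2}$.

For the first norm, rescale so that $\|X\|_*\le1$. Then $\hat X_{\omega\nu}=v_\omega w_\nu^H$ for row vectors whose weights $p_\omega=\|v_\omega\|^2+\|w_\omega\|^2$ sum to at most $2$. Put $k_\omega=\lfloor up_\omega\rfloor$, and draw independent standard complex Gaussian columns $g_l$. With $k=\min(k_\omega,k_\nu)$, estimate $\hat X_{\omega\nu}$ by
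$$k^{-1}\sum_{l\le k}(v_\omega g_l)\overline{(w_\nu g_l)},$$
or by zero if $k=0$. With positive probability every entry has error
$$\lesssim\sqrt{p_\omega p_\nu/(k+1)}\le\sqrt{(p_\omega+p_\nu)/u},$$
and all the numbers $v_\omega g_l$, $w_\omega g_l$ in use are $\lesssim1$. The error in $\|\cdot\|_{(1)}$ is then $\lesssim u^{-1/2}$.

The estimate is determined by the integers $k_\omega$, whose sum is at most $2u$, and by at most $4u$ of these numbers. Rounding the numbers to precision $N^{-5}$ leaves $N^{O(u)}$ possibilities. Q.E.D.

*Proof of Proposition A.1:* Let $A_i$ be the matrix $\sum'\bar s_i^2ss^T$ with row and column $i$ set to zero. In $A_i$ and in $\sum'(ss^H-I)$, the blocks contribute independent centered terms of norm at most $1+\|Z_b\|_\infty^2\lesssim1$. Truncation and Bernstein's inequality bound all these sums by $\lesssim\sqrt M$.

Let $U(s)$ be the part of $(s^HXs)^2$ in which all four indices are distinct. Inclusion–exclusion gives
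$$(s^HXs)^2-\|X\|_F^2=U(s)+2\operatorname{Re}\sum_i\bar s_i^2(Xs)_i^2+2X^2\bullet(ss^H-I)-\sum_{i,j}X_{ij}^2\bar s_i^2s_j^2 .$$
After applying $\sum'$, the last three terms are $\lesssim\sqrt M\|X\|_F^2$ by the bounds just proved. Only $U$ remains.

Color each symbol red or blue independently at random. Let $s'$ and $s''$ be the red and blue parts of $s$. Then $U(s)$ is $16$ times the average of $(s'^HXs')(s''^HXs'')$ over colorings. Define
$$\alpha_b(X)=\big(m^{-1/2}s_{b,t}'^HXs_{b,t}'\big)_{t\in\mathcal T_b},$$
define $\beta_b(X)$ in the same way from $s''$, and set $B(X,Y)=\sum_b\alpha_b(X)^T\beta_b(Y)$. It suffices to bound $\sup_{\mathcal K}|B(X,X)|$ for each fixed coloring. This quantity is always at most a fixed power of $N$, so Markov's inequality transfers the bound to the average over colorings.

For $X$ with zero diagonal, each $s'^HXs'$ has mean zero. We may therefore use $\tilde z$ in (2.1), and Lemma A.1 gives
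$$\sum_{b\in I}\big(\|\alpha_b(X)\|^2+\|\beta_b(X)\|^2\big)\lesssim m\|X\|_F^2\qquad(|I|\le m). \tag{A.1}$$

Approximate $X$ by points $X_l\in\mathcal N_{2^l}$, starting at $l=0$ and ending when $2^l\ge m^2$. At the last level use a Frobenius $N^{-5}$-net, so that the remaining error is negligible. Put $D_l=X_l-X_{l-1}$ with $X_{-1}=0$. We must bound $O(\log^2N)$ terms $B(D_l,D_{l'})$. By symmetry of the colors, assume $l\ge l'$, and set $u=2^l$. The logarithm of the number of possible pairs $(D_l,D_{l'})$ is $\lesssim u$.

Condition on the blue symbols. Let $I$ hold the $m$ blocks with largest $\|\beta_b(D_{l'})\|$, or all blocks if $M\le m$. By (A.1), these blocks contribute $\lesssim m$, and $\|\beta_b(D_{l'})\|\lesssim1$ outside $I$.

Each remaining block contributes a centered quadratic form in its red symbols. In the Fourier basis, its matrix has entries $(\hat D_l)_{\omega\nu}\hat\beta_b(\nu-\omega)$, where $\hat\beta_b$ is the unitary DFT of $\beta_b(D_{l'})$ extended by zeros. This matrix has Frobenius norm $\lesssim\|D_l\|_{(1)}$ and spectral norm $\lesssim\|D_l\|_{(2)}$. By the Hanson–Wright inequality and a union bound, these blocks contribute in total
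$$\lesssim\sqrt{uM}\,\|D_l\|_{(1)}+u\|D_l\|_{(2)}\lesssim\rho\sqrt M+\sqrt u\lesssim\rho\sqrt M+m .$$
Q.E.D.

## Appendix B

This appendix proves Theorem II.1(b) for $r=1$. The local minimum lies near a pair of tones. Put $\epsilon=1.5\sqrt{\log n/M}$. Since $M\le n^2$, we have $1/n=o(\epsilon)$.

Write $Z_i=Z_b(i)$. For $i+j=k+l$ in $\mathbb Z_n$, let $\varpi_{ij;kl}=Z_iZ_j\bar Z_k\bar Z_l$ if $\{i,j\}\ne\{k,l\}$. In the remaining cases put
$$\varpi_{ij;ij}=\varpi_{ij;ji}=(|Z_i|^2-1)(|Z_j|^2-1)\ \ (i\ne j),\qquad \varpi_{ii;ii}=|Z_i|^4-4|Z_i|^2+2 .$$
For independent Gaussians, distinct functions in this family are centered and orthogonal, with $E|\varpi_{ij;kl}|^2=(1+\delta_{ij})(1+\delta_{kl})$. For QPSK these relations hold up to $O(1/n)$, because the joint cumulants of the $Z_i,\bar Z_i$ of order at least three are $O(1/n)$.

**Step 1: Planting.** Consider the $n^{2-o(1)}$ pairs $S=\{i,j\}$ with $i-j$ coprime to $n$. Let $\chi_S$ be
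$$-\tfrac\epsilon4\big(\varpi_{ii;ii}+\varpi_{jj;jj}+4\varpi_{ij;ij}\big),$$
clipped at $\pm\sqrt\epsilon$ and centered. Put $L_S=\prod_b(1+\chi_S(a_b))$.

We have $M\|\chi_S\|^2=(3.375+o(1))\log n$. As in Step 3 of Section IV-B, $E[L_S;L_S>n^{1.8}]=o(1)$. Also $EL_SL_{S'}\le\exp(M\langle\chi_S,\chi_{S'}\rangle)$. This bound is $1+o(1)$ for disjoint pairs. It is at most $n^{0.6}$ for pairs sharing one frequency, and these form a fraction $O(1/n)$. The average of $\min(L_S,n^{1.8})$ therefore has mean $1-o(1)$ and second moment $1+o(1)$.

It follows that the average of $L_S$ tends to $1$ in $L^1$. So it suffices to prove the claim, uniformly in $S$, when the blocks are independent with density $1+\chi_S$. An affine relabeling of $\mathbb Z_n$ lets us take $S=\{0,1\}$.

**Step 2: The cost.** Let $q_i$ be the conjugated $i$th DFT coefficient of the combined response, multiplied by the root mean square of $Z_b(i)$ over the blocks. These multipliers are $1+O(\epsilon)$ with probability tending to one. Then
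$$f_1=2\|q\|^4+T(q)-2\|q\|^2+1,\qquad T(q)=\sum_{i+j=k+l}T_{ij;kl}\,q_iq_j\bar q_k\bar q_l ,$$
where $T_{ij;kl}$ is the sample mean of $\varpi_{ij;kl}$ plus $O(\epsilon^2)$. The three functions in $\chi_S$ now have mean $-\epsilon+o(\epsilon)$. All others have mean $o(\epsilon)$.

With $p_i=|q_i|^2$ and $p'=\|q\|^2-p_0-p_1$, define
$$\begin{aligned}\Psi(q)&=T(q)/\epsilon+2\|q\|^4-2\|q\|^2+2\\ &=(p_0-1)^2+(p_1-1)^2+(4p_0+4p_1-2)p'+2p'^2+U(q).\end{aligned}$$
Each coefficient of $U$ is a centered sample mean divided by $\epsilon$, plus $o(1)$. With probability tending to one, all coefficients are $O(1)$, and any prescribed bounded number of them are $o(1)$.

**Step 3: Curvature.** Let $u$ be supported on $\{0,1\}$ with $|u_0|=|u_1|=1$. Call $h$ *normal* if $h_0/u_0$ and $h_1/u_1$ are real. For normal $h$, the quadratic part of $\Psi(u+h)$ is
$$\Psi_2(h)=4|h_0|^2+4|h_1|^2+6\sum_{i\ne0,1}|h_i|^2+U_2(h)+o(1)\|h\|^2 .$$
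The last term absorbs the boundedly many terms of $U$ that involve $h_0$, $h_1$, or a square $h_i^2$. Thus $U_2$ involves only indices outside $\{0,1\}$.

The function $\epsilon U_2(h)$ is, up to $o(\epsilon)\|h\|^2$, a centered sample mean. By orthogonality, its Gaussian variance per block is the sum of:

- $32|h_i|^4$ for each $i$;
- $32|h_ih_{i+1}|^2$ for each adjacent pair;
- $16$, $32$, or $16$ times $|h_ih_j|^2$ for each unordered pair with $i+j=0$, $1$, or $2$, respectively.

The total is at most $32\|h\|^4$. For a unit vector $h$ with boundedly many nonzero entries, truncation and Chernoff's bound give
$$P\{U_2(h)<-5.5\}\le\exp\big(-(1-o(1))M\epsilon^2\,5.5^2/64\big)+n^{-10}\le n^{-1.05}.$$

Let the *level* $|i|$ be the cyclic distance from $i$ to $\{0,1\}$. Each level has at most two indices, and $\Psi_2$ couples only equal or adjacent levels. Fix a large constant $R$. A bounded net in $(u,h)$ and a union bound give $U_2(h)\ge-5.6\|h\|^2$ whenever $h$ is supported on $R$ consecutive levels.

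For general $h$, delete every $R$th level, starting at a random offset. This splits $U_2$ into such windows and changes it on average by $O(\|h\|^2/R)$. Hence $U_2(h)\ge-5.7\sum_{i\ne0,1}|h_i|^2$. We conclude that $\Psi_2(h)\ge0.2\|h\|^2$ for all $u$ and all normal $h$.

**Step 4: Trapping.** Let $\Lambda$ be diagonal with entries $\Lambda_i=1+\kappa|i|$. Coupled weights have ratio at most $1+\kappa$. For a small constant $\kappa$, the real bilinear form of $\Psi_2$ therefore satisfies
$$\Psi_2(h,\Lambda^2h)\ge\Psi_2(\Lambda h)-C\kappa\|\Lambda h\|^2\ge0.1\|\Lambda h\|^2 .$$
If $i+j=k+l$, each of the four weights is at most the sum of the other three. Also $\|x\|_1\le C_\kappa\|\Lambda x\|$. Young's convolution inequality then gives
$$\sum_{i+j=k+l}|x_iy_jz_k|\,\Lambda_l^2|h_l|\le C_\kappa\|\Lambda x\|\|\Lambda y\|\|\Lambda z\|\|\Lambda h\| .$$
The gradient of $\Psi$ at $u$ involves only boundedly many coefficients of $U$. So if $h$ is normal and $\|\Lambda h\|=\rho<1$, the derivative of $\Psi$ at $u+h$ along $\Lambda^2h$ is at least
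$$0.2\rho^2-C_\kappa\rho^3-o(1).$$
This is positive for a small constant $\rho$ and large $n$.

Minimize $\Psi$ over the compact set of all $u+h$ with $h$ normal and $\|\Lambda h\|\le\rho$. At a boundary point, moving along $-\Lambda^2h$ decreases both $\Psi$ and $\|\Lambda h\|$. The minimizer $q$ is therefore interior. It is a local minimizer of $T$ on its sphere, and hence of $\Theta=T(q)/\|q\|^4$. Since $\|q\|_1=O(1)$, we have $\Theta=O(\epsilon)$.

Along each nearby ray, the minimum of $f_1$ is $1-1/(2+\Theta)$, which increases with $\Theta$. Rescaling to $\|q\|^2=1/(2+\Theta)$ thus gives a local minimizer of $f_1$ with cost $1/2+o(1)$. Its combined response has energy $1/2+o(1)$, and every tap has modulus $O(\|q\|_1/\sqrt n)=O(n^{-1/2})$. Q.E.D.
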